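# The limits of the directed source location theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ito et al. [6] proved a min-max theorem for source location in digraphs, and Bárász, Becker and Frank [1] made it algorithmic by showing that the solid sets form a subtree hypergraph. We determine how far these two theorems extend among nonnegative submodular functions that vanish on the empty set, the demand being uniform. The answer is one inequality on three sets. Both theorems hold for all functions that satisfy it, including every sum of a directed cut function and a symmetric submodular function of this kind. For every function that violates it, we construct a capacitated digraph whose addition destroys both theorems. For sums of such functions with at most $r$ nodes in each term, whether or not they satisfy the inequality, the worst ratio between the two sides of the min-max formula lies between $r-1$ and $12r$. Source location for these sums is NP-hard when $r=3$, and has a polynomial time approximation scheme for each fixed $r$.

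## 1 Introduction

Let $D$ be an edge-capacitated digraph on node set $V$, and let $k,l$ be nonnegative demands. A nonempty set of nodes is deficient if its in-capacity is below $k$ or its out-capacity is below $l$. A $(k,l)$-source is a set that meets all deficient sets. Our starting point is a result of Ito, Makino, Arata, Honami, Itatsu and Fujishige.

**Theorem 1.1 ([6]).** *A smallest $(k,l)$-source has as many nodes as a largest family of disjoint deficient sets has members.*

Bárász, Becker and Frank [1] computed both optima in strongly polynomial time. Their algorithm rests on solid sets, whose definition does not involve the demands, and on the theorem that these sets are subtrees of one tree. Van den Heuvel and Johnson [5] gave another polynomial algorithm.

Many theorems on cuts are special cases of theorems on submodular functions. Here such an extension is not automatic: Sakashita, Makino, Nagamochi and Fujishige [9] showed that the covering problem is intractable for general submodular functions. They obtained a subtree theorem for posimodular functions, even with certain nonuniform demands, but the in-capacity function of a digraph need not be posimodular. Bernáth [2] studied source location in undirected and directed hypergraphs. As we recall that work, it extends the method of [1] to indegree requirements in directed hypergraphs and proves the two-sided problem there NP-complete. We claim neither fact as new.

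These results give sufficient conditions and hard cases. We look for the exact boundary: *which submodular functions can be added to a digraph without losing the theorems of [1] and [6]?*

By a **degree function** we mean a nonnegative submodular function $b$ on the subsets of $V$ with $b(\emptyset)=0$. Given $k$, a nonempty set $X$ is **deficient** if $b(X)<k$, and a **source** is a set meeting all deficient sets. Let $\tau$ be the minimum size of a source and $\nu$ the maximum number of disjoint deficient sets. Following [1], a nonempty set $Z$ is **solid** if $b(X)>b(Z)$ for each nonempty proper subset $X$ of $Z$.

Call a degree function **triangular** if

$$b(X\cap Y)+b(Y\cap Z)+b(Z\cap X)\le b(X)+b(Y)+b(Z)\quad\text{whenever } X\cap Y\cap Z=\emptyset. \tag{1}$$

Our main result is the following, where $\varrho_D$ denotes the in-capacity function of $D$.

**Theorem 1.2.** *For a degree function $b$, the following are equivalent.*

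*(a) $b$ is triangular.*

*(b) For every capacitated digraph $D$ on $V$, the solid sets of $b+\varrho_D$ form a subtree hypergraph.*

*(c) For every capacitated digraph $D$ on $V$ and every $k$, the function $b+\varrho_D$ satisfies $\tau=\nu$.*

*If $b$ is not triangular, then $D$ and $k$ can be chosen so that $\nu=1$ and $\tau=2$.*

Thus, among the classes of degree functions closed under adding digraphs, there is a unique largest one in which the min-max theorem holds. It is closed under all sums, and it contains the posimodular degree functions as well as the indegree functions of directed hypergraphs. For uniform demands this unifies the directed and the posimodular theories. Section 3.2 gives the corresponding characterization for two demands $k$ and $l$.

Next we measure the failure outside this class. A degree function has **rank at most $r$** if it is a sum of degree functions, called its **terms**, each depending on at most $r$ nodes. Digraphs have rank at most two. No symmetry or posimodularity is assumed of the terms.

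**Theorem 1.3.** *Let $r\ge2$. Every degree function of rank at most $r$ satisfies $\tau\le12r\nu$ for every $k$. There is one for which, with a suitable $k$, $\nu=1$ and $\tau=r-1$.*

**Theorem 1.4.** *Consider integer-valued degree functions that can be evaluated in polynomial time, and integer demands.*

*(a) For triangular functions, a minimum source can be found in polynomial time.*

*(b) For functions given as sums of terms on at most three nodes, computing $\tau$ is NP-hard, and so is deciding whether $\tau=\nu$.*

*(c) For functions of rank at most $r$ and for $0<\varepsilon\le1$, a source of size at most $(1+\varepsilon)\tau$ can be found with $|V|^{O(r/\varepsilon)}$ submodular function minimizations.*

### 1.1 Further notation and notions

We write $n=|V|$. A function $b$ is **submodular** if $b(X)+b(Y)\ge b(X\cap Y)+b(X\cup Y)$, and **posimodular** if $b(X)+b(Y)\ge b(X-Y)+b(Y-X)$, for all $X,Y$. It is **symmetric** if $b(X)=b(V-X)$ for all $X$. A **subpartition** of $Z$ is a possibly empty family of disjoint nonempty subsets of $Z$. Unlike [1], we allow $V$ itself to be solid or deficient. This changes $\tau$ and $\nu$ only when $V$ is the sole deficient set.

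A hypergraph on $V$ is a **subtree hypergraph** if some tree on $V$ has every hyperedge as the node set of a subtree. It has the **Helly property** if pairwise intersecting hyperedges always have a common node. A **transversal** is a set meeting all hyperedges. We use four known facts.

**(F1)** A hypergraph is a subtree hypergraph exactly when it has the Helly property and its intersection graph has no chordless circuit of length at least four. In a subtree hypergraph, the minimum size of a transversal equals the maximum number of disjoint hyperedges. (See [1, 3].)

**(F2)** A minimum transversal of a subtree hypergraph can be found in time $O(n^3S)$, where $S$ is the time needed to test whether a given set is a transversal [5].

**(F3)** A submodular function given by an evaluation oracle can be minimized, and its largest minimizer found, in polynomial time [10].

**(F4)** Let $X_1,\dots,X_h$ be sets, and let their $p$-th **level** $L_p$ consist of the nodes lying in at least $p$ of them. Then $\sum_j b(X_j)\ge\sum_{p=1}^h b(L_p)$ for every submodular $b$. This follows by replacing incomparable pairs with their union and intersection until a chain remains.

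## 2 Triangular functions

Nonnegative combinations of triangular functions are clearly triangular. We give two families from which such combinations can be built.

**Lemma 2.1.** *Let $v\in V$ and let $g$ be a nondecreasing degree function on $V-v$. Define $b(X)=g(V-X)$ if $v\in X$, and $b(X)=0$ otherwise. Then $b$ is a triangular degree function.*

*Proof.* The submodular inequality for $X,Y$ follows from that of $g$ if both sets contain $v$, and from the monotonicity of $g$ if exactly one does. Otherwise it is trivial.

In (1), the node $v$ lies in at most two of the sets, and the left-hand side is zero unless it lies in exactly two, say $X$ and $Y$. In that case the left-hand side is $g((V-X)\cup(V-Y))\le b(X)+b(Y)$. •

This covers an edge with head $v$, so $\varrho_D$ is triangular. It also covers a directed hyperedge with head $v$, which enters $X$ when $v\in X$ and at least one of its tails is outside $X$. A third example is the rank of the set of edges from $V-X$ to $v\in X$, in a matroid on the edges entering $v$.

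**Lemma 2.2.** *Every posimodular degree function is triangular. In particular, symmetric degree functions and nondecreasing degree functions are triangular.*

*Proof.* Suppose $X\cap Y\cap Z=\emptyset$. Posimodularity applied to $X-Y$ and $X-Z$ gives

$$b(X-Y)+b(X-Z)\ge b(X\cap Z)+b(X\cap Y).$$

Add the three inequalities of this form to the three of the form $b(X)+b(Y)\ge b(X-Y)+b(Y-X)$. The six differences cancel, and twice (1) remains.

A nondecreasing function is obviously posimodular. For a symmetric one, apply submodularity to $X$ and $V-Y$. •

For a simple degree function that is not triangular, take nodes $z,x,y$. Let the value of $X$ be $1$ if $z\notin X$ and $X$ meets $\{x,y\}$, and $0$ otherwise. We call this the **fork** from $z$ to $\{x,y\}$. On the three two-element subsets of $\{z,x,y\}$, inequality (1) would read $2\le1$.

The proof of the Helly property in [1] counts edges to obtain an inequality for arbitrarily many sets. The case of three sets turns out to imply all the others.

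**Lemma 2.3.** *Let $b$ be triangular, let $h\ge2$, and let $X_1\cap\dots\cap X_h=\emptyset$. Put $Y_i=\bigcap_{j\ne i}X_j$. Then $\sum_i b(Y_i)\le\sum_i b(X_i)$.*

*Proof.* For $h=2$ the two sums are the same. For $h\ge3$, put $W=X_1\cap\dots\cap X_{h-2}$ and $X'=X_{h-1}\cap X_h$. Induction, applied to $X_1,\dots,X_{h-2},X'$, gives

$$\sum_{i\le h-2}b(Y_i)+b(W)\le\sum_{i\le h-2}b(X_i)+b(X').$$

Inequality (1), applied to $W,X_{h-1},X_h$, gives

$$b(Y_{h-1})+b(Y_h)+b(X')\le b(W)+b(X_{h-1})+b(X_h).$$

The sum of these is the required inequality. •

## 3 Solid sets and the min-max theorem

The first lemma needs only submodularity. For digraphs it is the substance of Theorem 3.3 in [1].

**Lemma 3.1.** *For any degree function, the union of two intersecting solid sets is solid.*

*Proof.* If $Z$ meets a solid set $X$, then

$$b(Z\cup X)\le b(Z)+b(X)-b(Z\cap X)\le b(Z),$$

and the last inequality is strict unless $X\subseteq Z$.

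Let $X,Y$ be intersecting solid sets, and let $Z$ be a nonempty subset of $X\cup Y$. We may assume that $Z$ meets $X$. Since $Z\cup X$ meets $Y$, we get $b(X\cup Y)\le b(Z\cup X)\le b(Z)$. Equality throughout forces $X\subseteq Z$ and $Y\subseteq Z\cup X$, that is, $Z=X\cup Y$. •

**Theorem 3.2.** *The solid sets of a triangular function form a subtree hypergraph.*

*Proof.* We verify the two conditions in (F1), as is done for digraphs in [1] and [6].

Suppose that $X_1,\dots,X_h$ is a minimal family of pairwise intersecting solid sets with no common node. Then $h\ge3$, and the sets $Y_i$ of Lemma 2.3 are nonempty and pairwise disjoint. With indices modulo $h$, the set $X_{i+1}$ includes both $Y_i$ and $Y_{i+2}$. Hence $Y_i$ is a proper subset of $X_{i+1}$, and $b(Y_i)>b(X_{i+1})$. Summing over $i$ contradicts Lemma 2.3. This proves the Helly property.

Now suppose that solid sets $X_1,\dots,X_h$, with $h\ge4$, form a chordless circuit in the intersection graph. By Lemma 3.1, $X_3\cup\dots\cup X_h$ is solid. This set, $X_1$ and $X_2$ intersect pairwise but have no common node, contrary to the Helly property. •

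### 3.1 A counterexample for every other function

**Theorem 3.3.** *If a degree function $b$ is not triangular, then there are a capacitated digraph $D$ on $V$ and a demand $k$ for which $b+\varrho_D$ has $\nu=1$ and $\tau=2$.*

*Proof.* Let $X_1,X_2,X_3$ violate (1), and let $Y_i$ be the intersection of the two sets other than $X_i$. The sets $Y_i$ are pairwise disjoint, and

$$\gamma:=\frac13\Big(\sum_i b(Y_i)-\sum_i b(X_i)\Big)>0.$$

None of them is empty. Indeed, if $Y_3=\emptyset$, say, then submodularity and nonnegativity give

$$b(X_1)+b(X_3)+b(X_2)\ge b(Y_2)+b(X_1\cup X_3)+b(X_2)\ge b(Y_2)+b(Y_1),$$

contradicting $\gamma>0$. Choose $y_i\in Y_i$.

The digraph has two kinds of edges. The first kind equalizes the values on the sets $X_i$ and on the sets $Y_i$. Put

$$p_i=k-\gamma-b(X_i),\qquad q_i=k-b(Y_i).$$

By the choice of $\gamma$, the sums $\sum_i p_i$ and $\sum_i q_i$ have a common value $\sigma$. For $i\ne j$, take an edge from $y_i$ to $y_j$ of capacity

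$$c_{ij}=\frac{2p_i+p_j+q_i+2q_j}{3}-\frac{\sigma}{2}.$$

The difference $c_{ij}-k/2$ does not depend on $k$, so we can fix $k>0$ large enough that all six capacities are positive. Direct summation gives $\sum_{j\ne i}c_{ij}=p_i$ and $\sum_{j\ne i}c_{ji}=q_i$. Among these six edges, those entering $X_i$ are the two with tail $y_i$, and those entering $Y_i$ are the two with head $y_i$.

The second kind removes unwanted deficient sets. For a node $v$, let $I(v)=\{i:v\in X_i\}$, and note that $|I(v)|\le2$. For all distinct $u,v$ with $I(v)\subseteq I(u)$, take an edge from $u$ to $v$ of capacity $k$. No such edge enters any $X_i$. Hence the function $b'=b+\varrho_D$ satisfies

$$b'(X_i)=k-\gamma,\qquad b'(Y_i)\ge k\qquad(i=1,2,3).$$

The sets $X_i$ are deficient and have no common node, so $\tau\ge2$.

Let $Z$ be any deficient set. No edge of the second kind enters $Z$. Therefore $v\in Z$ and $i\notin I(v)$ imply $Y_i\subseteq Z$. If $Z$ has a node $v$ with $|I(v)|\le1$, then $Z$ includes at least two of the sets $Y_i$. Otherwise $Z$ is a union of sets $Y_i$, and again at least two are needed, because no single $Y_i$ is deficient.

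So every deficient set contains at least two of $y_1,y_2,y_3$. Consequently $\nu=1$, and $\{y_1,y_2\}$ is a source. •

*Proof of Theorem 1.2.* If $b$ is triangular, then so is $b+\varrho_D$, and Theorem 3.2 gives (b). The numbers $\tau$ and $\nu$ are determined by the minimal deficient sets, which are solid. Thus (b) implies (c) by (F1). Theorem 3.3 shows that (c) implies (a), and proves the last assertion. •

### 3.2 Two demands

Suppose that $b(V)=0$. Then $\bar b(X):=b(V-X)$ is also a degree function, and it plays the role of the out-capacity. Call a nonempty set $X$ **$(k,l)$-deficient** if $b(X)<k$ or $\bar b(X)<l$.

**Corollary 3.4.** *Let $b$ be a degree function with $b(V)=0$. The formula of Theorem 1.1 holds for the $(k,l)$-deficient sets of $b+\varrho_D$, for all $D$, $k$ and $l$, if and only if both $b$ and $\bar b$ are triangular.*

*Proof.* Necessity follows from Theorem 3.3. For $b$ take $l=0$. For $\bar b$ take $k=0$ and reverse the constructed digraph.

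For sufficiency we may absorb $\varrho_D$ into $b$. As in Lemma 3.1 of [1], a solid set $X$ of $b$ and a solid set $Y$ of $\bar b$ are disjoint or nested. Otherwise submodularity, applied to $X$ and $V-Y$, would give

$$b(X)+\bar b(Y)\ge b(X-Y)+\bar b(Y-X)>b(X)+\bar b(Y).$$

Divide the minimal $(k,l)$-deficient sets into those with $b(X)<k$ and the rest. The former are solid for $b$ and the latter for $\bar b$, so each family is a subtree hypergraph. Members of different families cannot be nested, and hence are disjoint. The formula follows by applying (F1) to each family. •

In particular, the full $(k,l)$ theorem holds for the sum of a digraph and any symmetric degree function. It fails once a single directed hyperedge with two tails may be added, since $\bar b$ is then a fork.

## 4 Functions of bounded rank

### 4.1 The lower bound

Let $|V|=2r$. For every $r$-element set $S$ and every $u\in S$, take a term whose value on $X$ is $1$ if $X$ meets $S$ and $u\notin X$, and $0$ otherwise. This term equals $\min\{1,|X\cap S|\}-|X\cap\{u\}|$, so it is a degree function. Let $b$ be the sum of all these terms. It is the outdegree function of the complete $r$-uniform directed hypergraph. Put

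$$c=\binom{2r-1}{r-1},\qquad k=(r-1)c.$$

A singleton has value $k$. A set that misses $t\le r-1$ nodes meets every $S$, so it has value $tc$. The value $b(X)$ depends only on $|X|$, and by submodularity it is concave in $|X|$. It equals $k$ for $|X|=1$ and for $|X|=r+1$, and hence is at least $k$ in between.

The deficient sets are therefore exactly those missing at most $r-2$ nodes. Thus $\nu=1$ and $\tau=r-1$, which proves the second half of Theorem 1.3.

### 4.2 Blocks

For the upper bound we use a subfamily of the solid sets that depends on the demand. These are the inseparable sets familiar from Dilworth truncation (see [4, 10]).

Fix a degree function $b$ and $k>0$, and put $d(X)=k-b(X)$ for nonempty $X$. A subpartition of $Z$ is **optimal** if it maximizes the sum of $d$ over its members. A nonempty set $U$ is a **block** if $\{U\}$ is the only optimal subpartition of $U$. Every block is deficient and solid, and every minimal deficient set is a block.

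**Lemma 4.1.** *If $\mathcal P$ is an optimal subpartition of $Z$, then every block $X\subseteq Z$ is included in a member of $\mathcal P$. Consequently, the union of two intersecting blocks is a block, and the maximal blocks inside any set are disjoint.*

*Proof.* Let $P_1,\dots,P_j$ be the members that meet $X$, where $j=0$ is possible. If none includes $X$, then the sets $X\cap P_i$ form a subpartition of $X$ other than $\{X\}$. Adding the $P_i$ to $X$ one at a time and using submodularity, we obtain

$$d(X\cup P_1\cup\dots\cup P_j)\ge d(X)+\sum_i d(P_i)-\sum_i d(X\cap P_i)>\sum_i d(P_i).$$

This contradicts optimality. If $X$ and $Y$ are intersecting blocks, it follows that every optimal subpartition of $X\cup Y$ has a member including both. •

From now on $b$ has rank at most $r$. The next inequality takes the place of Lemma 2.3.

**Lemma 4.2.** *Let $U$ be solid, and let $X_1,\dots,X_h\subseteq U$ have empty intersection, where $h\ge3$. If the sets $Y_i=\bigcap_{j\ne i}X_j$ are nonempty, then*

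$$\sum_i b(Y_i)\le r\Big(\sum_j b(X_j)-(h-2)\,b(U)\Big). \tag{2}$$

*Proof.* Let $L_p$ be the levels of $X_1,\dots,X_h$. For a term $f$ of $b$, put

$$E_f=\sum_j f(X_j)-\sum_{p=1}^{h-2}f(L_p).$$

We claim that $f(Y_i)\le E_f$ for each $i$. Let $M_1,\dots,M_{h-1}$ be the levels of the sets $X_j$ with $j\ne i$, so that $M_{h-1}=Y_i$. Compare the list $X_i,M_1,\dots,M_{h-2}$ with the original list. A node outside $Y_i$ lies in equally many sets of both. A node of $Y_i$ lies in $h-2$ sets of the new list and in $h-1$ of the original one. So the two lists have the same first $h-2$ levels. Two applications of (F4), together with $f\ge0$, give

$$\sum_j f(X_j)\ge f(Y_i)+f(X_i)+\sum_{p=1}^{h-2}f(M_p)\ge f(Y_i)+\sum_{p=1}^{h-2}f(L_p),$$

as claimed.

The sets $Y_i$ are disjoint and $f$ depends on at most $r$ nodes, so at most $r$ of the values $f(Y_i)$ are nonzero. Hence $\sum_i f(Y_i)\le rE_f$. Sum this over the terms. Each $L_p$ with $p\le h-2$ is a nonempty subset of $U$, so $b(L_p)\ge b(U)$, and (2) follows. •

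**Theorem 4.3.** *Every family $\mathcal B$ of pairwise intersecting blocks has a transversal of at most $6r$ nodes.*

*Proof.* By Lemma 4.1 we may assume that $\mathcal B$ is nonempty and closed under unions. If $T$ is not a transversal, let $B(T)$ denote the largest member of $\mathcal B$ disjoint from $T$.

Start with $T=\emptyset$. As long as there is a node $v$ for which $T+v$ is not a transversal and

$$b(B(T+v))\ge b(B(T))+\frac{k}{2r},$$

add $v$ to $T$. Since $0\le b<k$ on blocks, the process stops with $|T|<2r$. Put $U=B(T)$, and let $\mathcal B'$ consist of the members disjoint from $T$. It remains to find a transversal of $\mathcal B'$ with at most $4r$ nodes.

Say that $u$ **dominates** $v$ if every member of $\mathcal B'$ containing $v$ also contains $u$. Choose a minimal set $\{y_1,\dots,y_h\}\subseteq U$ such that each node of $U$ is dominated by some $y_i$. This set is a transversal of $\mathcal B'$, so we may assume $h\ge3$.

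Domination is transitive, so by minimality $y_i$ does not dominate $y_j$ for $j\ne i$. Hence $X_i:=B(T+y_i)$ is defined and contains every $y_j$ with $j\ne i$. A node dominated by $y_i$ is not in $X_i$, so the sets $X_i$ have empty intersection. The sets $Y_i=\bigcap_{j\ne i}X_j$ are therefore disjoint, and $y_i\in Y_i$. By the stopping rule, $b(X_i)<b(U)+k/(2r)$. Lemma 4.2 now gives

$$\sum_i b(Y_i)<2r\,b(U)+hk/2.$$

On the other hand, $U$ is a block, so $\sum_i d(Y_i)<d(U)$, that is,

$$\sum_i b(Y_i)>(h-1)k+b(U).$$

Together these yield $hk/2<k+(2r-1)b(U)<2rk$, so $h<4r$. •

### 4.3 The upper bound

Theorem 4.3 supplies small balanced separators. The passage from these to a packing-covering bound is a standard one, in the manner of Robertson and Seymour [8]. Call a nonnegative set function $w$ a **weight** if $\sum_i w(Z_i)\le w(Z)$ for every subpartition $\{Z_i\}$ of every set $Z$.

**Lemma 4.4.** *Let $w$ be a weight and let $w(Z)\ge q>0$. There is a set $T\subseteq Z$ with $|T|\le6r(2w(Z)/q-1)$ that meets every block in $Z$ of weight at least $q$.*

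*Proof.* We use induction on $|Z|$. The blocks in $Z$ of weight greater than $w(Z)/2$ intersect pairwise, so they have a transversal $T_0\subseteq Z$ with $|T_0|\le6r$. Let $U_1,\dots,U_p$ be those maximal blocks in $Z-T_0$ whose weight is at least $q$. They are disjoint and have weight at most $w(Z)/2$. Apply induction to each, and let $T$ be the union of $T_0$ and the resulting sets. Then $T$ meets the required blocks, and

$$\frac{|T|}{6r}\le1-p+\frac2q\sum_i w(U_i).$$

For $p=0$ the right-hand side is $1$, and for $p=1$ it is at most $w(Z)/q$. Both are at most $2w(Z)/q-1$. For $p\ge2$, use $\sum_i w(U_i)\le w(Z)$. •

*Proof of Theorem 1.3.* The example is in Section 4.1. For the upper bound we may assume $\nu\ge1$. Let $w(Z)$ be the maximum number of disjoint deficient subsets of $Z$, and apply Lemma 4.4 with $Z=V$ and $q=1$. Every minimal deficient set is a block of weight one, so $\tau\le6r(2\nu-1)$. •

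## 5 Complexity and conclusions

A set $R$ is a source exactly when, for each $v\notin R$, the minimum of $b(X)$ over the sets with $v\in X\subseteq V-R$ is at least $k$. This can be tested in polynomial time by (F3). Theorem 1.4(a) now follows from Theorem 3.2 and (F2), applied to the minimal deficient sets.

### 5.1 Hardness for rank three

We prove Theorem 1.4(b), using only edges and forks of unit capacity, with parallel copies allowed. Take a formula in conjunctive normal form with $p$ variables and $m$ nonempty clauses, and put $k=2p+m$. The nodes are the $2p$ literals, the $m$ clauses and one further node $z$. The terms are:

- for each variable $x$, edges in both directions between $x$ and $\bar x$, and $k-1$ forks from $z$ to $\{x,\bar x\}$;
- for each clause $C$, an edge to $C$ from each of its literals, and $k$ edges from $z$ to $C$;
- an edge to $z$ from every other node.

Each pair $\{x,\bar x\}$ has value $k-1$ and is deficient. A deficient set that avoids $z$ contains no clause node. It must then include a whole pair, since a literal without its negation contributes at least $(k-1)+1$. A set that contains $z$ and no literal has value at least $2p+m$. In a family of $p+1$ disjoint deficient sets, $p$ members would avoid $z$ and use up all the pairs, leaving no possibility for the last member. Hence $\nu=p$.

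A source of size $p$ must consist of one literal from each pair. Let $R$ be such a set, regarded as the set of true literals of an assignment. We show that $R$ is a source exactly when this assignment satisfies the formula.

A deficient set $X$ disjoint from $R$ must contain $z$. For each variable, two edges then enter $X$. One goes from the true literal to $z$. The other goes from the true literal to the false one if the latter is in $X$, and from the false literal to $z$ otherwise. Each satisfied clause $C$ gives a further entering edge: from a true literal to $C$ if $C\in X$, and from $C$ to $z$ otherwise. So if all clauses are satisfied, then $b(X)\ge k$, a contradiction, and $R$ is a source.

If a clause $C$ is not satisfied, then the set consisting of $z$, $C$ and all false literals avoids $R$ and has value $2p+m-1<k$.

Therefore $\tau=p=\nu$ holds exactly when the formula is satisfiable. •

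### 5.2 An approximation scheme

We prove Theorem 1.4(c) by the separator method of Lipton and Tarjan [7]. We may assume $k>0$.

First we compute the maximal blocks in a set $Z$. Put $d'(X)=2n\,d(X)-(2|X|-1)$. Over any subpartition, the penalties $2|X|-1$ add up to less than $2n$. As $d$ is integer-valued, a subpartition optimal for $d'$ is also optimal for $d$. Replacing a member by any other subpartition of it lowers the penalty, so each member is a block. By Lemma 4.1, the members are exactly the maximal blocks in $Z$.

Such a subpartition is found by the usual truncation procedure (see [4]). Start with a sufficiently large vector $x$ on $Z$. Lower its coordinates one by one, as far as the constraints $x\ge0$ and $x(X)\ge d'(X)$ for $\emptyset\ne X\subseteq Z$ permit. At the end, every node with $x(v)>0$ lies in a set whose constraint is tight. The union of two intersecting tight sets is tight. Hence the maximal tight sets form a subpartition of value $x(Z)$, which is optimal. This takes $O(n)$ submodular minimizations.

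Now put $q=\lceil12r(1+\varepsilon)/\varepsilon\rceil$, and let $R$ be a source, initially $V$. Apply Lemma 4.4 to $V$ with the weight $w(Z)=|R\cap Z|$, or take $T=\emptyset$ if $|R|<q$. The proof of the lemma is constructive here, since each $T_0$ can be found by trying all sets of at most $6r$ nodes and computing the remaining maximal blocks. We obtain a set $T$ with $|T|\le12r|R|/q$ such that every maximal block $U$ in $V-T$ satisfies $|R\cap U|<q$.

The set $R\cap U$ meets all deficient subsets of $U$. So a smallest set with this property can be found by trying the subsets of $U$ with fewer than $q$ nodes. Since the blocks $U$ are disjoint, these smallest sets have at most $\tau$ nodes in total. Every minimal deficient set that avoids $T$ lies in one of the blocks $U$. Together with $T$, the chosen sets therefore form a source $R'$ with

$$|R'|\le\tau+\frac{\varepsilon}{1+\varepsilon}|R|.$$

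If $|R'|<|R|$, replace $R$ by $R'$ and repeat. Otherwise the inequality gives $|R|\le(1+\varepsilon)\tau$. There are at most $n+1$ rounds, each using $n^{O(r/\varepsilon)}$ minimizations. •

### 5.3 Conclusion

Among degree functions, inequality (1) is exactly the condition under which the subtree theorem of [1] and the one-demand min-max theorem of [6] hold after the addition of every digraph. For two demands, the condition is needed for both $b$ and $\bar b$.

Two questions remain. Theorem 1.3 determines the worst ratio only up to a constant factor, and we do not know whether $\tau\le(r-1)\nu$ always holds. Also, our characterization concerns structure and the min-max formula, not complexity. We have shown that allowing forks makes source location NP-hard, but we do not claim this for every non-triangular type of term. It would be interesting to know which types preserve polynomial solvability.
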